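# The number of limits in finite-state approximation for discounted continuous-time Markov decision processes with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feasible discounted continuous-time Markov decision processes with denumerable states, a fixed initial state, compact action sets, continuous data and $p\ge1$ constraints. A first-order drift function bounds the rates and costs, and the discount rate exceeds the drift rate. We determine how many successive limits are needed, in the worst case, to obtain the optimal value from quantities that depend on finitely many states. The answer is one under a second-order drift condition, two under a Slater condition, and exactly $p+3$ when upward jumps are bounded. With none of these three conditions, no finite or transfinite iteration of limits suffices, even for one constraint and two actions. We also show that the sets of attainable cost vectors are precisely the nonempty bounded analytic convex sets.

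*Keywords:* Constrained continuous-time Markov decision processes; Unbounded transition rates; Finite approximation; Lower bounds

## 1. Introduction

Constrained Markov decision processes (MDP) with infinitely many states arise in queueing and population control, and are usually solved by passing to finite models. For discrete time, the convergence of such approximations is studied by Altman (1999), Alvarez-Mena and Hernández-Lerma (2002) and Saldi (2019). For continuous time with unbounded rates, Prieto-Rumeau and Hernández-Lerma (2012) treat unconstrained problems. Guo and Zhang (2014) treat discounted constrained problems: they construct finite-state models whose values converge and whose optimal policies accumulate at optimal policies. Zhang and Xiong (2019) consider average criteria.

These works give sufficient conditions for convergence. Besides a first-order drift condition, which makes the problem well defined, such theorems typically use a Slater condition or a higher-order drift condition. The failure of one truncation without these hypotheses would leave open that a better one succeeds. We know of no earlier result that rules out all finite-state approximations in this setting.

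This paper gives such results, with matching upper bounds. We keep the model and the drift condition of Guo and Zhang (2014), and allow (1) arbitrary functions of the data of finitely many states, and (2) iterated limits of these functions. The least number of limits that yields the optimal value is as follows.

| Condition added to Assumption 2.1 | Number of limits |
|---|---|
| second-order drift | $1$ |
| Slater | $2$ |
| bounded upward jumps | $p+3$ |
| none | no finite or transfinite number |

The third line is our main result: each further constraint costs exactly one more limit. The first line adapts the usual monotone truncation for nonnegative costs and is included for comparison.

Counting limits is the idea behind the solvability complexity index of Hansen (2011). For the lower bound $p+3$, we use a tight constraint and a quadratic scoring rule (Brier, 1950) to force the controller to announce information about the whole infinite model. The last line uses the classical coding of trees by recurrence conditions; see Harel (1986). Non-Borel value functions are well known for uncountable state spaces (Blackwell, 1965), whereas our state spaces are denumerable.

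For the upper bound, we pass to a weighted embedded chain, as in Feinberg (2004) and Guo, Piunovskiy and Zhang (2017). We then combine facial reduction (Borwein and Wolkowicz, 1981) with the conserving actions of Dubins and Savage (1965). The low basis theorem of computability theory keeps the price of each reduction at one limit.

Section 2 introduces the models, and Section 3 states the results. Section 4 constructs the examples. Section 5 contains technical preliminaries for the proofs in Section 6, and Section 7 concludes.

## 2. The models

**Notation.** Let $S=\{0,1,\dots\}$, $S_n=\{0,\dots,n\}$, $\mathbb N=\{1,2,\dots\}$ and $\mathbf C=\{0,1\}^{\mathbb N}$. We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the sum norm, and $\mathbf 1$ for the vector of ones. The Borel classes $\Sigma^0_k,\Pi^0_k$ of $\mathbf C$ are as in Kechris (1995), with level $0$ meaning clopen.

Consider a model
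$$\mathcal M=\{S,\ (A(i),i\in S),\ q(\cdot|i,a),\ c^0,\ (c^l,d^l,1\le l\le p)\}$$
with conservative rates, discount rate $\alpha>0$ and initial state $1$. Put $q(i,a)=-q(i|i,a)$ and $c=(c^0,\dots,c^p)$. For a randomized Markov policy $\pi$, let
$$J(\pi)=E^\pi\!\int_0^\infty e^{-\alpha t}c(x_t,a_t)\,dt,\qquad V(\mathcal M)=\inf\{J^0(\pi):J^l(\pi)\le d^l,\ 1\le l\le p\}.$$
The set of all vectors $J(\pi)$ is the *performance set*.

**Assumption 2.1.** There are a nondecreasing function $\omega\ge1$ tending to infinity and constants $\rho,b,L,M>0$ such that:

- (a) $\sum_jq(j|i,a)\omega(j)\le\rho\omega(i)+b$;
- (b) $q(i,a)\le L\omega(i)$;
- (c) $\rho<\alpha$ and $|c(i,a)|\le M\omega(i)$;
- (d) each $A(i)$ is compact metric, and $q(j|i,a)$, $c(i,a)$ and $\sum_jq(j|i,a)\omega(j)$ are continuous in $a$;
- (e) some policy satisfies the constraints.

Parts (a) and (b) are Assumption 2.1 of Guo and Zhang (2014). Put $h=\omega+b/\rho$. The process is regular, satisfies the forward equation, and has $E^\pi h(x_t)\le e^{\rho t}h(1)$; see Guo and Hernández-Lerma (2009). Hence the occupation measure $\eta(i,da)=\int_0^\infty e^{-\alpha t}P^\pi(x_t=i,a_t\in da)\,dt$ satisfies
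$$\int(\alpha+q(j,a))\,\eta(j,da)=1_{\{j=1\}}+\sum_{i\ne j}\int q(j|i,a)\,\eta(i,da),\qquad\int h\,d\eta<\infty.\tag{2.1}$$

We consider three additional conditions.

- **(M)** For some $\rho_2$, $\sum_jq(j|i,a)\omega^2(j)\le\rho_2\omega^2(i)$ for all $i,a$.
- **(S)** Some policy satisfies all constraints strictly.
- **(J)** For some $w\in\mathbb N$, $q(j|i,a)=0$ whenever $j>i+w$.

**Definition 2.1.** A function of the model is *local* if, for some fixed $n$, it depends only on $\omega,\alpha,\rho,b,L,M,d$ and on $A(i),q(\cdot|i,\cdot),c(i,\cdot)$ for $i\le n$. On a given class of models, let $\mathcal H_0$ be the real local functions, and let $\mathcal H_{k+1}$ be the real pointwise limits of sequences in $\mathcal H_k$. The *height* of the class is the least $k$ with $V\in\mathcal H_k$.

Local functions need not be measurable or computable. The value of any finite model built from the data on $S_n$ is local, whatever boundary conditions, penalties or relaxed constraints it uses. Thus a convergence theorem for truncations says that the height is at most one.

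## 3. The main results

**Theorem 3.1.** *Fix $p\ge1$. Among the models satisfying Assumption 2.1:*

- *(a) those satisfying (M) have height $1$;*
- *(b) those satisfying (S) have height $2$;*
- *(c) those satisfying (J) have height $p+3$, and so do those satisfying (J) with $w=4p+1$.*

**Theorem 3.2.** *Consider the models satisfying Assumption 2.1 with one constraint and at most two actions per state.*

- *(a) $V$ does not belong to the smallest family that contains the local functions and is closed under pointwise limits of sequences. This remains true if upward jumps from $i$ are limited to size $w(i)$, for any prescribed $w(i)\ge1$ tending to infinity.*
- *(b) Even under (S), there is no sequence of stationary policies, each depending locally on the model, whose accumulation points are all optimal whenever an optimal policy exists.*

In (b), accumulation refers to statewise convergence.

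**Theorem 3.3.** *A subset of $\mathbb R^{p+1}$ is the performance set of a model satisfying Assumption 2.1(a)–(d) if and only if it is nonempty, bounded, convex and analytic. Two actions per state suffice. In particular, for $p=2$ there is a single model whose value is not a Borel function of $(d^1,d^2)$.*

## 4. The examples

A *layered problem* has finite nonempty layers $L_0,L_1,\dots$, where $L_0$ is a single root. Each state in $L_t$ has a nonempty compact set of actions. An action is a pair $(P,r)$ of nonnegative weights $P$ on $L_{t+1}$ and a cost vector $r$, with
$$|r|\le\kappa:=1-\sum_jP(j).\tag{4.1}$$
A particle pays $r$, and then moves according to $P$ or stops with probability $\kappa$.

A *flow* consists of measures $x(i,\cdot)$ on the action sets, with mass $1$ at the root and mass $\sum_i\int P(j)\,dx(i,\cdot)$ at every other state $j$. Its cost is $\sum_i\int r\,dx(i,\cdot)$.

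**Proposition 4.1.** *The costs of the flows of a layered problem form the performance set of a model satisfying Assumption 2.1(a)–(d).*

*Proof.* Let $0$ be absorbing and free of cost, and number the other states from $1$, layer by layer. Put $\omega(0)=1$ and $\omega=2^t+2$ on $L_t$. For an action $a=(P,r)$ at $i\in L_t$, put $s=2\alpha/\max(\kappa,2^{-t})$ and
$$q(j|i,a)=\tfrac s2P(j)\quad(j\in L_{t+1}),\qquad q(0|i,a)=\tfrac s2(1+\kappa)-\alpha\ge0,\qquad c(i,a)=2^tsr.$$
Then $q(i,a)=s-\alpha\le2\alpha\omega(i)$ and $|c(i,a)|\le2\alpha\omega(i)$. Moreover,
$$\sum_jq(j|i,a)\omega(j)=2^t(\alpha-s\kappa)-q(0|i,a)\le\alpha,$$
because either $s\kappa=2\alpha$ or $q(0|i,a)\ge\alpha2^t-\alpha$. So we may take $\rho=\alpha/2$ and $b=\alpha$.

By (2.1), $x=2^ts\eta$ is a flow with cost $\int c\,d\eta$. Conversely, a flow $x$ is reproduced, layer by layer, by the stationary policy proportional to $x(i,da)/s$. ∎

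We use families of layered problems indexed by $\xi\in\mathbf C$, with common layers and constraint levels. A family is *closed* if each action set has a closed graph as a function of $\xi$. It is *local* if each action set depends on finitely many coordinates of $\xi$. Local families are closed.

On a local family, every local function of the model is continuous in $\xi$. By Kechris (1995, Theorem 24.3), therefore,
$$V\in\mathcal H_k\ \Longrightarrow\ \{\xi:V<v\},\ \{\xi:V>v\}\in\Sigma^0_{k+1}\quad\text{for all }v.\tag{4.2}$$

Below, to *wait* means to pass weight $1$, at no cost, to the corresponding state of the next layer.

**Example 4.1.** The root is $\mathsf a_0$, and $L_t=\{\mathsf a_t,\mathsf b_t\}$ for $t\ge1$. At $\mathsf a_t$ the controller either waits, or pays $r^0=-1/2$ and passes weight $1/2$ to $\mathsf b_{t+1}$. At $\mathsf b_t$ the particle waits if $\xi_t=1$; otherwise it pays $r^0=1$ and stops. All constraint costs vanish and $d^l=1$.

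The value is $0$ if $\xi$ has infinitely many zeros, and $-1/2$ otherwise.

**Example 4.2.** The parameter is a set $E$ of *marked* binary words, regarded as a point of $\mathbf C$. At the root the controller either stops at cost $(0,-1)$ or enters the binary tree. At each word it chooses a child. An unmarked word passes weight $1$ at no cost. A marked word passes weight $1/2$ at cost $(-1/2,-1/2)$.

The constraint $J^1\le-1$ says that the particle stops almost surely. If some branch has infinitely many marks, then $V=-1$. Otherwise the survival probability is positive along every branch, so the controller must stop at the root and $V=0$. The rates and costs of the resulting model grow at most linearly.

For the last example, fix a bijection $\langle\cdot,\cdot\rangle:\mathbb N^2\to\mathbb N$ and define $\Psi:\mathbf C\to\mathbf C$ by
$$(\Psi\zeta)_n=0\iff\zeta_{\langle n,s\rangle}=1\text{ for all }s.$$
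Put $G_k=\{\zeta:\Psi^k\zeta\text{ has infinitely many zeros}\}$.

**Proposition 4.2.** *Given a closed family, there is a local family, indexed by $\zeta$, with at most two more states per layer and one more cost $J^{\rm new}$, which is nonnegative on all flows. In the old coordinates, the flows with $J^{\rm new}=0$ yield exactly the cost vectors of the old problem with parameter $\Psi\zeta$, divided by $7$.*

*Proof.* The map $\beta(\xi)=\sum_n3^{-n}\xi_n\in[0,1/2]$ is continuous and injective. Put $y=\beta(\Psi\zeta)$. Let $y_t$ be the same number computed after replacing $\zeta_{t+1},\zeta_{t+2},\dots$ by ones, so that $y_t\uparrow y$.

For $t\ge1$, add states $\mathsf m_t,\mathsf e_t$, which pass weight $1$ to $\mathsf m_{t+1},\mathsf e_{t+1}$, respectively. Their old costs vanish, and their new costs are $-(y_t-y_{t-1})$ and $y_t^2-y_{t-1}^2$.

At an old state in $L_t$, the controller *announces* any $\xi\in\mathbf C$ and uses any action available under $\xi$. With $z=\beta(\xi)$, it also pays the new cost $2^{-t}(z-y_t)^2$, sends weight $2^{1-t}z$ to $\mathsf m_{t+1}$, and sends weight $2^{-t}$ to $\mathsf e_{t+1}$. These action sets are compact and depend only on $\zeta_1,\dots,\zeta_t$.

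A unit of flow making this announcement causes the total new cost
$$2^{-t}\big[(z-y_t)^2-2z(y-y_t)+y^2-y_t^2\big]=2^{-t}(z-y)^2.$$
Hence $J^{\rm new}\ge0$, with equality exactly when almost all announcements equal $\Psi\zeta$.

It remains to restore (4.1). Put $U=1+6\cdot2^{-t}$ on the old states of $L_t$, $U(\mathsf m_t)=1-y_{t-1}$ and $U(\mathsf e_t)=1-y_{t-1}^2$. Every action at $i$ satisfies
$$|r^{\rm old}|+|r^{\rm new}|+\sum_jP(j)U(j)\le U(i).\tag{4.3}$$
Replace $P(j)$ by $P(j)U(j)/U(i)$ and $r$ by $r/U(i)$. This gives (4.1), preserves locality, and divides total costs by $U(\text{root})=7$. ∎

**Example 4.3.** Start with one state per layer. At the root the controller waits, or stops at cost $(0,-1)$. In layer $t\ge1$ it may wait. If $(\Psi\xi)_t=0$, it may instead pass weight $1/2$ at cost $(-1/2,-1/2)$. This family is closed. Under the constraint $J^1\le-1$, its value is $-1_{G_1}(\xi)$.

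Apply Proposition 4.2. Every flow has $J^1\ge-1/7$, whatever it announces, since $-7J^1$ is a stopping probability. So the single constraint $J^1+J^{\rm new}\le-1/7$ forces both $J^1=-1/7$ and $J^{\rm new}=0$. Adding these two costs preserves (4.1), by (4.3). We obtain a local family with one constraint and value $-7^{-1}1_{G_2}$.

Apply Proposition 4.2 another $p-1$ times, each time dividing the old levels by $7$ and adding the constraint $J^{\rm new}\le0$. The result is a feasible local family with $p$ constraints and
$$V=-7^{-p}\,1_{G_{p+1}}.\tag{4.4}$$
Its layers have at most $2p+1$ states, so its upward jumps have size at most $4p+1$.

## 5. Technical preliminaries

### 5.1. The embedded problem

Replacing $c^l$ by $c^l-\alpha d^l$, we assume in this section that $d=0$. Put $P_{ia}(i)=0$ and
$$P_{ia}(j)=\frac{q(j|i,a)h(j)}{(\alpha+q(i,a))h(i)}\quad(j\ne i),\qquad r_{ia}=\frac{h(1)c(i,a)}{(\alpha+q(i,a))h(i)}.$$
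The stopping probability $\kappa=1-\sum_jP_{ia}(j)$ satisfies
$$\kappa\ge\frac{\alpha-\rho}{\alpha+q(i,a)},\qquad|r_{ia}|\le C\kappa,\tag{5.1}$$
where $C$ is a positive integer determined by the constants, $\omega(1)$ and the original levels.

By Scheffé's lemma, $a\mapsto(P_{ia},r_{ia})$ is continuous into $\ell^1\times\mathbb R^{p+1}$. Let $\mathcal A_0(i)$ be the compact convex set of its averages under probability measures on $A(i)$.

A *strategy* $\sigma$ assigns an element of $\mathcal A_0(i_t)$ to each finite path $(i_0,\dots,i_t)$. The strategies from a given state form a compact metrizable product space. By (5.1), the expected total cost satisfies $|J(\sigma)|\le C$, and almost every path stops or tends to infinity.

**Lemma 5.1.** *The performance set equals the set of costs of strategies from state $1$.*

*Proof.* Represent each choice of a strategy by a probability measure on $A(i)$, and let $x(i,da)$ count expected visits. Put $\eta=h(1)x/((\alpha+q)h)$. Since $\int\kappa\,dx\le1$, (5.1) shows that $\eta$ satisfies (2.1). Also $\int c\,d\eta=\int r\,dx$.

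For given conditional action distributions, (2.1) has at most one solution. Indeed, its left sides form a vector $y$ that is summable by Assumption 2.1(b). This vector solves $y=\delta_1+y\tilde P$ for a fixed nonnegative matrix $\tilde P$ whose row sums are all below $1$. Taking $\ell^1$ norms shows that the difference of two solutions vanishes.

Hence every solution of (2.1) is reproduced both by a stationary policy and by a stationary strategy. ∎

Let $J_n^+$ be the expected sum of the vectors $r+C\kappa\mathbf 1\ge0$ over those of the first $n$ steps that start before the path leaves $S_n$. Let $H_n$ be the corresponding sum of $\kappa$. Both are continuous in $\sigma$, nondecreasing in $n$, and involve only the data on $S_n$. With $J_{m,n}=J_n^+-CH_m\mathbf 1$, we have
$$J=\inf_m\sup_nJ_{m,n}=\lim_nJ_{n,n}.\tag{5.2}$$

A *subsystem* $\mathcal A$ consists of closed convex, possibly empty, sets $\mathcal A(i)\subseteq\mathcal A_0(i)$ whose actions lead only to $S_{\mathcal A}=\{j:\mathcal A(j)\ne\emptyset\}$. An *$\mathcal A$-strategy* uses these actions on every path of positive probability.

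The $\mathcal A$-strategies from $i$ form a compact set. Their costs form a convex set, because a mixture of two strategies is realized by averaging their actions with the posterior weights given the path. Put
$$g_{\mathcal A}(i,\lambda)=\inf\{\lambda\cdot J(\sigma):\sigma\text{ is an }\mathcal A\text{-strategy from }i\}.$$
Given $\lambda$ and a bounded function $u$, call an action at $i$ *tight* if $u(i)=\lambda\cdot r+\sum_jP(j)u(j)$.

### 5.2. Restoring duality

For the rest of this section we assume (J), and write $I_n=\{n+1,\dots,n+w\}$.

**Lemma 5.2.** *Suppose that all actions of $\mathcal A$ are tight and that $g_{\mathcal A}(\cdot,\lambda)=u$ on $S_{\mathcal A}$.*

- *(a) The infimum $g_{\mathcal A}(i,\lambda)$ is attained for each $i\in S_{\mathcal A}$.*
- *(b) There is $R_0$ such that, for each $\mathcal A$-strategy $\sigma$ from $i$, some minimizer $\sigma'$ satisfies $|J(\sigma)-J(\sigma')|\le R_0(\lambda\cdot J(\sigma)-u(i))$.*

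*Proof.* (a) Follow any $\mathcal A$-strategy for $t$ steps and then act $\varepsilon$-optimally. By tightness, the cost is at most $u(i)+\varepsilon$. So $\varepsilon$-optimal strategies are dense for every $\varepsilon>0$. By (5.2) and Baire's theorem, $\lambda\cdot J$ has a continuity point on the compact space of $\mathcal A$-strategies. Such a point is a minimizer.

(b) Consider the limits of $-u$ along paths in $S_{\mathcal A}$ that tend to infinity with upward steps at most $w$. Each such path meets every distant $I_n$, so there are at most $w$ different limits; compare Blackwell (1945). Choose $\delta>0$ smaller than all the positive ones.

Let $\Delta_t\ge0$ be the conditional expected remaining $\lambda$-cost under $\sigma$, minus $u(i_t)$, with $\Delta_t=0$ after stopping. By tightness, $\Delta_t$ is a bounded martingale. The conditional expected remaining absolute cost is a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. Consequently, almost surely $\Delta_\infty=0$ or $\Delta_\infty>\delta$.

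Let $\sigma'$ switch to a minimizer at $\tau=\inf\{t:\Delta_t\ge\delta\}$. Optional stopping gives
$$\lambda\cdot J(\sigma')-u(i)=\Delta_0-E[\Delta_\tau;\tau<\infty]=E[\Delta_\infty;\tau=\infty]=0.$$
Finally, $|J(\sigma)-J(\sigma')|\le2C\Pr(\tau<\infty)\le2C\Delta_0/\delta$. ∎

Call $\mathcal A$ *sufficient* if every feasible strategy from $1$ is an $\mathcal A$-strategy. For such a subsystem, put
$$N(\mathcal A)=\{\lambda\in\{0\}\times\mathbb R^p_+:g_{\mathcal A}(1,\lambda)\ge0\},\qquad V_*(\mathcal A)=\sup_{\mu\in\mathbb R^p_+}g_{\mathcal A}(1,(1,\mu)).$$
Then $V_*(\mathcal A)\le V$. The set $N(\mathcal A)$ is a closed convex cone, on which $g_{\mathcal A}(1,\cdot)=0$ by feasibility.

A *certificate* is a pair $(\lambda,u)$ with $\lambda$ in the relative interior $\operatorname{ri}N(\mathcal A)$, such that $u(1)=0$ and, for all $i$ and all $(P,r)\in\mathcal A(i)$,
$$|u(i)|\le C|\lambda|_1,\qquad u(i)\le g_{\mathcal A}(i,\lambda),\qquad u(i)\le\lambda\cdot r+\sum_jP(j)u(j).\tag{5.3}$$
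Each $\lambda\in\operatorname{ri}N(\mathcal A)$ has a certificate: take $u=g_{\mathcal A}(\cdot,\lambda)$ on $S_{\mathcal A}$ and $u=0$ elsewhere. The freedom to choose a different $u$ will be essential.

Given a certificate, let $\mathcal B(i)$ be the set of tight actions in $\mathcal A(i)$. For $Z\subseteq S$, let $\mathcal B|Z$ consist of the tight actions at states of $Z$ that lead only to $Z$. Define
$$W=\{i:\text{some }\mathcal A\text{-strategy from }i\text{ has }\lambda\cdot J=u(i)\},\qquad\mathcal A^*=\mathcal B|W.$$

**Lemma 5.3.** *$\mathcal A^*$ is a sufficient subsystem. If $\mathcal A_{k+1}=\mathcal A_k^*$ for $0\le k<p$, with arbitrary certificates, then $V=V_*(\mathcal A_p)$.*

*Proof.* Suppose that a strategy from $i$ attains $u(i)$, with first action $(P,r)$ and continuations $\sigma_j$. By (5.3),
$$u(i)=\lambda\cdot r+\sum_jP(j)\,\lambda\cdot J(\sigma_j)\ge\lambda\cdot r+\sum_jP(j)u(j)\ge u(i).$$
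So the action is tight, and $\sigma_j$ attains $u(j)$ whenever $P(j)>0$. By induction, the strategy uses only $\mathcal A^*$. Thus $\mathcal A^*$ is a subsystem to which Lemma 5.2 applies. It is sufficient because feasible strategies have $\lambda\cdot J=0=u(1)$.

Clearly $N(\mathcal A)\subseteq N(\mathcal A^*)$. We claim that $V_*(\mathcal A^*)=V$ if the two cones have the same dimension. In that case $\lambda\in\operatorname{ri}N(\mathcal A^*)$. Fix $v<V$, and consider the nonempty convex set
$$F=\{J(\sigma)+s:\ \sigma\text{ an }\mathcal A^*\text{-strategy from }1,\ \lambda\cdot J(\sigma)=0,\ s\ge0,\ \lambda\cdot s=0\}.$$
It does not contain $(v,0)$. Proper separation gives $\mu$ with $\mu\cdot z\ge\mu_0v$ on $F$, strictly at some point of $F$. Necessarily $\mu_l\ge0$ whenever $\lambda_l=0$. By Lemma 5.2(b), for large $R$ the vector $\nu=\mu+R\lambda$ satisfies
$$\nu\ge0,\qquad g_{\mathcal A^*}(1,\nu)\ge\mu_0v.$$

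If $\mu_0=0$, then $\nu\in N(\mathcal A^*)$, and hence $R'\lambda-\nu\in N(\mathcal A^*)$ for large $R'$. Both vectors are nonnegative on $F$, where $\lambda$ vanishes. So $\mu$ vanishes on $F$, contradicting strictness. Therefore $\mu_0>0$, which gives $V_*(\mathcal A^*)\ge v$ and proves the claim.

If $N(\mathcal A_0)=\{0\}$, then $\lambda=0$, $u=0$ and $\mathcal A_1=\mathcal A_0$. Otherwise the $p+1$ nondecreasing numbers $\dim N(\mathcal A_k)$ lie in $\{1,\dots,p\}$. In either case two consecutive dimensions agree. Since $V_*(\mathcal A_k)$ is nondecreasing and at most $V$, the result follows. ∎

### 5.3. The complexity of one reduction

We use the following notions from computability theory; see Soare (2016). For an oracle $Y\subseteq\mathbb N$, let $Y'$ be its halting set and $Y^{(k)}$ the $k$th iterate. A subset of a countable product of intervals is *$Y$-closed* if its complement is a union of rational open boxes that can be enumerated using $Y$. The following facts hold uniformly in the programs involved.

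- **(F1)** Emptiness of a $Y$-closed subset of a finite or countable cube is $Y$-enumerable.
- **(F2)** (Post's theorem.) A statement with $k$ alternating integer quantifiers over a $Y$-decidable relation is $Y^{(k)}$-decidable. If it starts with $\exists$, it is $Y^{(k-1)}$-enumerable.
- **(F3)** (Low basis theorem; Jockusch and Soare, 1972.) For every nonempty $X$-closed subset of such a cube, there is an oracle $Y$ that computes $X$ and a point of the set, and for which $Y'$ is computable from $X'$.

Encode the model by an oracle $D$. It records $C$, the largest possible successor of each state, and which rational boxes meet each finite-dimensional set $\mathcal A_0(i)$. Every bit of $D$ is a local function. A valid $w$ can be found using $D'$, and we regard it as given. A subsystem is $Y$-closed if its action sets are, uniformly in $i$.

**Lemma 5.4.** *Suppose that $Y$ computes $D$ and that $\mathcal A$ is $Y$-closed. Then the relation $g_{\mathcal A}(i,\lambda)<v$, for rational $\lambda\ge0$ and $v$, is $Y'$-enumerable. The sets $\{(\lambda,v):\lambda\ge0,\ g_{\mathcal A}(i,\lambda)\ge v\}$ are uniformly $Y'$-closed.*

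*Proof.* By (5.2), the relation holds exactly when, for some $m$ and some rational $v'<v$, there is an $\mathcal A$-strategy with $\lambda\cdot J_{m,n}\le v'$ for all $n$. These strategies form a $Y$-closed set, since path probabilities and $J_{m,n}$ are polynomials in the actions. Apply (F1) and (F2). The last assertion follows because $g_{\mathcal A}(i,\cdot)$ is either $C$-Lipschitz for $|\cdot|_1$ or identically $+\infty$. ∎

The next lemma shows that the reduced subsystem needs no stronger oracle. Only the search for its finite program does.

**Lemma 5.5.** *Suppose, in addition, that $\mathcal A$ is sufficient and that $Y$ computes a certificate $(\lambda,u)$. Then $\mathcal A^*$ is $Y$-closed, and a program witnessing this can be found using $Y'''$.*

*Proof.* **Step 1: coherent sets.** The sets $\mathcal B(i)$ are $Y$-closed. For $T\subseteq I_n$, let $\Gamma_n(T)$ be the largest $U\subseteq S_n$ in which every state has a tight action leading only to $U\cup T$. By (F1), the relation $i\notin\Gamma_n(T)$ is $Y$-enumerable.

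Call $Z\subseteq S$ *coherent* if
$$Z\cap S_n=\Gamma_n(Z\cap I_n)\quad\text{for all }n.$$
Coherent sets have at most $2^w$ different restrictions to any $S_n$, so there are at most $2^w$ of them.

The set $W$ is coherent. The inclusion $\subseteq$ follows from the proof of Lemma 5.3. Conversely, from a state in $\Gamma_n(W\cap I_n)$, use the tight actions in its definition until the path stops or leaves $S_n$, and then attain $u$. The first phase has a geometric tail by (5.1), so this strategy attains $u$.

**Step 2: the complement of each coherent set $Z$ is $Y$-enumerable.** Choose $n_0$ so that every coherent set not contained in $Z$ has an element in $S_{n_0}\setminus Z$. For $n\ge n_0$, put
$$\mathcal T_n=\{T\subseteq I_n:\Gamma_n(T)\cap S_{n_0}\subseteq Z\}.$$
These families are uniformly $Y$-enumerable, given the finite set $Z\cap S_{n_0}$. Each contains $Z\cap I_n$.

We now use a counting device familiar from Chaitin (1976). Let $s=\limsup_n\#\mathcal T_n\le2^w$, and choose $n_1\ge n_0$ such that $\#\mathcal T_n\le s$ for $n\ge n_1$. For such $n$, the family is completely known once $s$ members have appeared. This happens for infinitely many $n$. Enumerate $i$ when, for one of these $n\ge i$, we find that $i\notin\Gamma_n(T)$ for every $T\in\mathcal T_n$.

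No element of $Z$ is enumerated. If $i$ is never enumerated, then $i\in U_n:=\Gamma_n(T_n)$ for some $T_n\in\mathcal T_n$, for infinitely many $n$. Maximality of $U_n$ gives $U_n\cap S_m=\Gamma_m(U_n\cap I_m)$ whenever $m+w\le n$. So a pointwise subsequential limit $U$ is coherent and contains $i$. Since $U\cap S_{n_0}\subseteq Z$, we have $U\subseteq Z$, and thus $i\in Z$.

**Step 3: identifying $W$.** The coherent sets form a $Y'$-closed class. Search for a finite list of programs that $Y$-enumerate the complements of exactly the coherent sets. Such a list exists by Step 2.

Using $Y''$, we can check that each listed set is coherent. The list is complete exactly when, for every $m$, no coherent set differs on $S_m$ from all the listed sets. By (F1) and (F2), $Y'''$ decides this.

For each listed $Z$, the subsystem $\mathcal B|Z$ is $Y$-closed. Call $Z$ *good* if
$$g_{\mathcal B|Z}(i,\lambda)<u(i)+1/m\quad\text{for all }i\in Z,\ m\in\mathbb N.$$
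By Lemma 5.4, $Y'''$ decides goodness. The set $W$ is good, and every good set is contained in $W$ by (5.3) and Lemma 5.2(a). Thus $W$ is the union of the good sets in the list. This gives a program for $\mathcal B|W$. ∎

## 6. Proofs of the main results

**Proof of Theorem 3.1(a).** For the upper bounds we again take $d=0$. Condition (M) gives $\sum_jq(j|i,a)h^2(j)\le\rho'h^2(i)$ for some $\rho'>\alpha$. Choose $\theta\in(0,1)$ with $(1-\theta)\rho+\theta\rho'\le\alpha$. By Hölder's inequality,
$$\sum_jP_{ia}(j)h^\theta(j)\le\frac{(q(i,a)+\rho)^{1-\theta}(q(i,a)+\rho')^\theta}{q(i,a)+\alpha}\,h^\theta(i)\le h^\theta(i).$$
Since $h\to\infty$, every strategy stops almost surely. Hence $J_n^+-C\mathbf 1\uparrow J$. By compactness, the constrained minima for the costs $J_n^+-C\mathbf 1$ increase to $V$, and these minima are local.

The height is not $0$, because a cost at an arbitrarily distant state affects the value of a unit-rate pure birth process. ∎

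**Proof of Theorem 3.1(b).** Let $V_{m,n}$ be the constrained minimum for the costs $J_{m,n}$, capped at $C$, with $\min\emptyset=+\infty$. It is local. By compactness, it increases with $n$ to the corresponding quantity $V_m$ for $\sup_nJ_{m,n}$. By (5.2), $V_m$ is nonincreasing and $V_m\ge V$.

Convexity and (S) provide a strictly feasible strategy with $J^0<V+\varepsilon$. This strategy shows that $V_m<V+\varepsilon$ for large $m$. Thus $V=\lim_m\lim_nV_{m,n}$.

In Example 4.1, (S) holds and $\{V>-1/4\}=G_0$. By the Baire category theorem, $G_0\notin\Sigma^0_2$. So (4.2) excludes height $1$. ∎

**Proof of Theorem 3.1(c).** *Lower bound.* We show that $G_k\notin\Sigma^0_{k+2}$, using two observations.

First, for any $\Pi^0_k$ sets $F_1,F_2,\dots$ there is a continuous $\phi:\mathbf C\to\mathbf C$ such that
$$(\Psi^k\phi(z))_n=0\iff z\in F_n.$$
This is clear for $k=0$. For the induction, write $F_n=\bigcap_sF_{n,s}^c$ with $F_{n,s}\in\Pi^0_{k-1}$, and index the latter sets by $\langle n,s\rangle$.

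Second, every $\Sigma^0_{k+1}$ set is a countable disjoint union of $\Pi^0_k$ sets. To see this, replace the $j$th term $F_j$ of a union by $F_j\cap(\bigcup_{i<j}F_i)^c$, and decompose the complement by induction.

Now write an arbitrary $\Pi^0_{k+2}$ set as a decreasing intersection of $\Sigma^0_{k+1}$ sets, and list all their disjoint pieces as $F_1,F_2,\dots$. A point belongs to the intersection exactly when it lies in infinitely many pieces. The set is therefore $\phi^{-1}(G_k)$. Since the Borel hierarchy is strict, $G_k\notin\Sigma^0_{k+2}$.

By (4.4) and (4.2), the value in Example 4.3 is not in $\mathcal H_{p+2}$.

*Upper bound.* We describe one algorithm that computes $V$ from $D^{(p+3)}$. At stage $k$ it holds programs witnessing that:

- an oracle $Y_k$ computes $D$, and $Y_k'$ is computable from $D^{(k+1)}$;
- the subsystem $\mathcal A_k$ is $Y_k$-closed.

Start with $Y_0=D$. Given stage $k<p$, put $X=D^{(k+1)}$ and $N=N(\mathcal A_k)$. The cone $N$ is $X$-closed by Lemma 5.4. Search for a compact rational box $Q$ meeting $N$ and an integer $R$ such that
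$$R\lambda-\mu\in N\quad\text{for all }\lambda\in Q\cap N\text{ and all }\mu\in N\text{ with }|\mu|\le1.$$
Such a pair exists, and the condition implies $Q\cap N\subseteq\operatorname{ri}N$. Its failure means that a compact $X$-closed set meets the complement of another $X$-closed set. This is an $\exists\forall$ statement, so $X''$ can perform the search.

The certificates with $\lambda\in Q$ form a nonempty subset of a cube. This set is $X$-closed by Lemma 5.4, and because $Y_k'$ computes minima of rational linear functions over $\mathcal A_k(i)$. By (F3), we obtain an oracle $Y_{k+1}$ that computes $X$ and a certificate, with $Y_{k+1}'$ computable from $D^{(k+2)}$.

By Lemma 5.5, $\mathcal A_{k+1}=\mathcal A_k^*$ is $Y_{k+1}$-closed. Finding its program requires $Y_{k+1}'''$, which is computable from $D^{(k+4)}$. Since $k+4\le p+3$, this completes stage $k+1$.

By Lemma 5.3, $V>v$ holds exactly when there are rational $\mu\ge0$ and $v'>v$ with $g_{\mathcal A_p}(1,(1,\mu))\ge v'$. By Lemma 5.4, this is an $\exists\forall$ statement relative to $D^{(p+1)}$. So $D^{(p+3)}$ decides it for rational $v$, and bisection produces binary digits of $(V+C)/(2C)$.

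It remains to convert the algorithm into limits. Each bit of $D^{(k+1)}$ is the eventual value of a time-bounded halting test, which reads a bounded number of bits of $D^{(k)}$. By induction, every real function of finitely many prescribed bits of $D^{(k)}$ belongs to $\mathcal H_k$.

Run the algorithm for $n$ steps, answering its questions by $n$-step halting tests relative to $D^{(p+2)}$. Let $V_n\in[-C,C]$ correspond to the digits produced, completed by zeros. Then $V_n\in\mathcal H_{p+2}$. Each fixed digit is eventually correct, so $V_n\to V$. Hence $V\in\mathcal H_{p+3}$. ∎

**Proof of Theorem 3.2.** Let $\mathcal E$ be the set of markings for which some branch has infinitely many marks. Given a tree on $\mathbb N$, mark the word $0^{n_1}1\cdots0^{n_k}1$ whenever $(n_1,\dots,n_k)$ belongs to the tree. This continuous map reduces the trees having an infinite branch to $\mathcal E$. Hence $\mathcal E$ is not Borel (Kechris, 1995, Theorem 27.1).

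(a) In Example 4.2, $V=-1_{\mathcal E}$. Every function in the stated family is Borel in the marking, so $V$ is not among them. To respect $w(i)$, insert waiting layers, and double the layer size only after $w(i)$ has permanently exceeded twice the new size.

(b) Take $d^1=1$ in Example 4.2, so that (S) holds. Suppose that such a sequence of policies exists. Its accumulation points form a nonempty compact set depending measurably on $E$, so they admit a Borel selection $\varphi_E$ (Kechris, 1995, Theorem 12.13). Then $E\in\mathcal E$ exactly when $J^0(\varphi_E)=-1$. Since the cost is jointly Borel in the marking and the policy, $\mathcal E$ would be Borel. ∎

**Proof of Theorem 3.3.** By Section 5.1, the performance set is nonempty, bounded and convex, and is the image of a compact metric space under a Borel map. So it is analytic.

Conversely, let $K$ have these properties. Write $K=f(\mathcal Y)$, with $\mathcal Y$ Polish and $f$ continuous. Choose a compatible complete metric, bounded by some $R>0$, for which $f$ is $1$-Lipschitz.

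Fix $y_\emptyset\in\mathcal Y$. For each integer sequence $s$ of length $k$, let $(y_{sn})_{n\in\mathbb N}$ be dense in the closed ball of radius $R2^{-k}$ about $y_s$. These points converge along every infinite sequence, and every point of $\mathcal Y$ is such a limit.

Use the binary tree as a layered problem, with the choice of child as the action. For $s=(n_1,\dots,n_k)$, the word $0^{n_1}1\cdots0^{n_k}10^n1$ passes weight $1/2$ at cost
$$\frac{2^k\big(f(y_{sn})-f(y_s)\big)}{2R}.$$
All other words pass weight $1$ at no cost. Costs telescope along each branch, so the branch costs form exactly the set $(K-f(y_\emptyset))/(2R)$.

The cost of a flow is an average of branch costs, and a convex set in finite dimension contains all such averages. Apply Proposition 4.1, multiply the cost rates by $2R$, and add $\alpha f(y_\emptyset)$. The performance set is then $K$.

For the last assertion, let $\Lambda$ be the quarter of the unit circle in the negative quadrant, and let $E\subset\Lambda$ be analytic and not Borel. Take
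$$K=\operatorname{conv}\big((\{0\}\times E)\cup(\{1\}\times\Lambda)\big),$$
which is analytic by Carathéodory's theorem. For $d\in\Lambda$, the only point of the unit disc below $d$ is the extreme point $d$ itself. Hence the value is $1-1_E(d)$. ∎

## 7. Conclusion

A first-order drift condition makes a discounted constrained problem well defined, but does not make it approximable by finite-state models. Within Assumption 2.1, a second-order drift condition gives convergence of values without a Slater condition. A Slater condition alone requires two limits, and bounded upward jumps alone require $p+3$. If the jump bound is allowed to grow, however slowly, no iteration of limits suffices.

The scheme with $p+3$ limits establishes sharpness and is not intended for computation. Its matching lower bound uses infinite compact action sets and a jump bound that grows with $p$. We have not determined the exact heights under (J) with finite action sets, or for birth-and-death systems.
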